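# The Query Complexity of Testing $k$-Submodularity in $\ell_p$ Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris and Palit gave an $\ell_p$-tester for $k$-submodularity with a stated bound of $2^{\tilde O(1/\varepsilon^2)}$ queries, independent of the size of the ground set. We study how the query complexity depends on $\varepsilon$ and on $k$.

For every fixed $k$ and $p\ge1$, we give a tester with one-sided error that makes $2^{\tilde O(\varepsilon^{-\gamma_p})}$ queries, where $\gamma_p=\max\{3/4,\,2p/(2p+1)\}$. We also prove that $2^{\tilde\Omega(\varepsilon^{-2p/(2p+1)})}$ queries are necessary, even with adaptivity and two-sided error. This determines the exponent for every $k$ and every $p\ge3/2$.

When $k$ grows, the problem becomes much harder. The query complexity is $k^{(1/\varepsilon)^{\Theta(1)}}$ for all powers of two $k$ between $1/\varepsilon$ and a doubly exponential function of $1/\varepsilon$. In particular, no singly exponential bound holds uniformly in $k$.

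## 1 Introduction

A set function is submodular if each element contributes less to a larger set than to a smaller one. A $k$-submodular function obeys the same principle when each element may be placed in one of $k$ parts or left out. Its domain is $\Sigma^n$, where $\Sigma=\{0,1,\dots,k\}$ and $0$ means unassigned. It satisfies
$$f(x)+f(y)\ \ge\ f(x\sqcap y)+f(x\sqcup y)\qquad\text{for all }x,y. \tag{1}$$
Here $x\sqcap y$ keeps the assignments on which $x$ and $y$ agree, and $x\sqcup y$ keeps those on which they do not conflict. For $k=1$ this is submodularity.

Haris and Palit [HP26] considered testing this property in the $\ell_p$ model [BRY14]. The tester queries $f:\Sigma^n\to[0,1]$. With probability at least $2/3$, it must accept if $f$ is $k$-submodular and reject if $f$ is at $\ell_p$ distance at least $\varepsilon$ from every $k$-submodular function into $[0,1]$. Their main theorem states that $2^{\tilde O(1/\varepsilon^2)}$ queries suffice. They treat $k$ as fixed and leave lower bounds open.

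### 1.1 Our Results

We ask how far this bound can be lowered, where the improvement must stop, and what happens when $k$ is not fixed. Throughout, $\varepsilon\le1/2$, and lower bounds are for sufficiently large $n$.

**A one-sided tester with fewer queries.** Our first result lowers the exponent of $1/\varepsilon$ from $2$ to less than $1$.

**Theorem 1.** *Fix $p\ge1$ and let $\gamma_p=\max\{3/4,\,2p/(2p+1)\}$. There are adaptive $\ell_p$-testers for $k$-submodularity that reject only after finding a pair violating (1), and that make*

1. *$2^{\tilde O(\varepsilon^{-\gamma_p})}$ queries, for every fixed $k\ge1$;*
2. *$(k/\varepsilon)^{O(\varepsilon^{-p}\log(1/\varepsilon))}$ queries, for all $k\ge1$, with a constant depending only on $p$.*

**A matching lower bound.** For $p\ge3/2$ the exponent cannot be improved, whatever the value of $k$.

**Theorem 2.** *Fix $k\ge1$ and $p\ge1$. Every $\ell_p$-tester for $k$-submodularity, even an adaptive one with two-sided error, makes $2^{\tilde\Omega(\varepsilon^{-2p/(2p+1)})}$ queries. This holds even if it is only required to accept monotone $k$-submodular functions.*

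Thus for every fixed $k$ and $p\ge3/2$, the one-sided and two-sided query complexities are both
$$2^{\tilde\Theta(\varepsilon^{-2p/(2p+1)})}.$$
In $\ell_2$, the distance in which [HP26] carry out their analysis, the answer is $2^{\tilde\Theta(\varepsilon^{-4/5})}$.

**Many parts.** The bound in [HP26] displays no dependence on $k$. We show that a large dependence is unavoidable.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for all $p\ge1$ and all small enough $\varepsilon$. If $k$ is a power of two and $1/\varepsilon\le k\le 2^{2^{\varepsilon^{-c_0}}}$, then every $\ell_p$-tester for $k$-submodularity, even an adaptive one with two-sided error, makes $k^{\Omega(\varepsilon^{-c_0})}$ queries.*

With Theorem 1(2), this gives complexity $k^{(1/\varepsilon)^{\Theta(1)}}$ in that range. It also shows that any bound independent of both $n$ and $k$ is at least doubly exponential in a power of $1/\varepsilon$.

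### 1.2 Prior Work

For $k=1$, Feldman and Vondrák [FV16] proved a junta theorem and gave an $\ell_1$-tester with $2^{\tilde O(1/\varepsilon)}+\mathrm{poly}(1/\varepsilon)\log n$ queries. They also showed that the $\ell_2$ approximation degree of submodular functions is $\tilde\Theta(\varepsilon^{-4/5})$, which gives a learner using $2^{\tilde O(\varepsilon^{-4/5})}\log n$ examples [FV15]. Blais and Bommireddi [BB17] removed the dependence on $n$ by implicit learning, with $2^{\tilde O(\varepsilon^{-\max\{2,p\}})}$ queries.

Haris and Palit extended that approach to general $k$. Their theorem asserts one-sided error, but the implicit-learning theorem behind it guarantees acceptance only with probability $2/3$. We therefore prove one-sidedness from scratch.

In Hamming distance, Seshadhri and Vondrák [SV14] tested submodularity with $2^{O(\sqrt n\log n)}$ queries for constant $\varepsilon$. Palit and Yoshida [PY26] recently proved a $2^{\Omega(\sqrt n)}$ lower bound. They note that their hard functions are exponentially close to submodular in every $\ell_p$ distance, and that no nontrivial lower bound was known for $k\ge2$.

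Our lower bounds share the outline of theirs. Two halves of the input carry addresses, violations occur only when the addresses collide, and slices of the function are simple in one of the halves. The comparison gadget and the distance arguments are new.

### 1.3 Technical Overview

**Finding a witness.** We first identify coordinates at random until $\mathrm{poly}(k/\varepsilon)$ remain. Every inequality used to show that this preserves distance is one that the tester can sample. Next we approximate the function by a polynomial, combining the second-derivative estimates of [FV15] with an $\ell_1$ estimate at each dyadic scale. The two estimates balance at $p=3/2$. Finally, the minimax theorem turns the learned polynomial into a distribution on inequalities that the input often violates. This step is related to the duality certificates of [SV14, BK20].

**Hiding violations of constant size.** A gadget with a logarithmic number of coordinates compares two long keys and is violated by a constant amount when they are equal. Collisions are rare, so we must rule out a repair confined to their neighborhood. We construct exponentially many, almost disjoint distributions on the middle layer of the cube. Under each of them, the mean of *every* submodular function is controlled by its $\ell_1$ norm.

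**Large alphabets.** For large $k$, typical points have no unassigned elements. We force half of the labels to behave like $0$ and use the other half to store addresses. The same gadget then applies.

### 1.4 Discussion and Open Problems

Our bounds do not match for $1\le p<3/2$, where the exponent lies between $2p/(2p+1)$ and $3/4$. We have not optimized $c_0$ or the running time. We also leave open whether any query bound independent of both $n$ and $k$ exists.

### 1.5 Organization

Section 2 fixes notation. Sections 3 and 4 prove Theorem 1. Section 5 builds the gadget, and Sections 6 and 7 use it to prove Theorems 2 and 3.

## 2 Preliminaries

Let $\mathcal K_n$ be the convex set of $k$-submodular functions $\Sigma^n\to[0,1]$. Norms are taken under the uniform distribution. Constants may depend on $p$, and on $k$ where $k$ is declared fixed. Tildes hide polylogarithmic factors.

Write $|x|$ for the number of nonzero coordinates of $x$. Write $x\preceq y$ if $x$ arises from $y$ by zeroing coordinates. Points with disjoint supports can be added, and we put $\Delta(x,u)=f(x+u)-f(x)$. The point $x^{B\to a}$ is $x$ with every coordinate of $B$ set to $a$. Let $\partial_{i,a}f(x)=f(x^{i\to a})-f(x^{i\to0})$.

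**Theorem 2.1** ([WŽ16]). *A function is $k$-submodular if and only if it satisfies the following instances of (1), where $a,b\in[k]$.*

- ***Squares:*** *$\partial_{i,a}\partial_{j,b}f\le0$ for $i\ne j$.*
- ***Triangles:*** *$\partial_{i,a}f+\partial_{i,b}f\ge0$ for $a\ne b$.*

Monotone functions satisfy the triangles automatically.

A function on a *grid*, meaning a product of chains, is submodular if its second differences in any two distinct coordinates are nonpositive. Minimizing over one coordinate preserves this property. So does the following operation.

**Fact 2.2** (Averaging). *Let $g$ satisfy the squares, and split its coordinates into blocks. For each block, fix a sequence of distributions that can be coupled to increase under $\preceq$. Draw the blocks independently. Then $\mathbb E g$, as a function of the chosen indices, is submodular on the grid of indices.*

This holds for each outcome of the couplings, and hence on average.

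Let $E_i$ average over coordinate $i$, and put $L_i=1-E_i$. We use the orthogonal decomposition $f=\sum_{S\subseteq[n]}f^{=S}$, for which $L_if=\sum_{S\ni i}f^{=S}$ [O'D14, Chapter 8]. The *weight* of $S$ is $\|f^{=S}\|_2^2$.

## 3 Dimension reduction with one-sided error

In this section, constants do not depend on $k$.

### 3.1 Setup

A *check* is a randomized procedure that queries $f$ and may output a pair violating (1). We say that $f$ *passes at level $\xi$* if the check outputs a pair with probability at most $\xi$.

Every $f\in\mathcal K_n$ satisfies the following inequalities. All summands are assumed to have disjoint supports.

- **(I1)** $\Delta(w,u)\ge\Delta(x,u)$ if $w\preceq x$.
- **(I2)** $\Delta(x,u_1+\dots+u_t)\le\sum_i\Delta(x,u_i)$.
- **(I3)** $\sum_i(f(x)-f(x-u_i))_+\le1$ if $u_1+\dots+u_t\preceq x$.
- **(I4)** $\sum_i(f(x)-f(x+u_i))_+\le1$.

Inequality (I1) is (1) for the pair $(w+u,x)$, and (I2) is a sum of instances of (I1). For (I3), remove the pieces with positive terms one at a time, apply (I1), and telescope. For (I4), apply (I2) to the pieces with positive terms.

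Hence, if one of these fails for some $f:\Sigma^n\to[0,1]$, then $O(t)$ queries find a violated pair. To *verify* an inequality means to evaluate it and to output such a pair if it fails.

For a block $B\subseteq[n]$, define
$$c_B(x)=\begin{cases}f(x^{B\to0})&k\ge2,\\ \tfrac12\big(f(x^{B\to0})+f(x^{B\to1})\big)&k=1,\end{cases}\qquad Z_B=|f-c_B|.$$
The function $c_B$ ignores the coordinates in $B$.

### 3.2 Few blocks are influential

The next lemma plays the role of the boosting argument in [FV15, FV16]. It uses Shearer's inequality [CGFS86] in the following form. Restricting a distribution on $\Sigma^n$ to a $\rho$-random set of coordinates multiplies its KL divergence from uniform by at most $\rho$ in expectation.

**Lemma 3.1.** *Let $B_1,\dots,B_m$ partition $[n]$, and let $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. There is a check with $\mathrm{poly}(k,m,1/\delta)$ queries such that, if $f$ passes at level $\xi$, then*

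1. *$\sum_j\mathbb EZ_{B_j}=O(1+m\xi)$;*
2. *all but $O\big((1+m\xi)\,k\ln(1/\delta)/\alpha\big)$ blocks satisfy $\Pr[Z_{B_j}>\alpha]\le4\delta+\xi$.*

*Proof.* Let $\Gamma_j(x)=(f(x)-f(x^{B_j\to0}))_+$. Put $t=\lceil2(k+1)\ln(1/\delta)\rceil$ and $\rho=(k+1)/t$. Obtain $x^{*j}$ from $x$ by cyclically shifting the nonzero labels in $B_j$ if $k\ge2$, and by complementing $B_j$ if $k=1$. The check has four steps.

1. For a uniform $x$, verify (I3) with the blocks of $x$ as pieces, and test all pairs $(x,x^{*j})$.
2. For each $j$, draw $\lceil1/\delta\rceil$ uniform points. Call $j$ *successful* if one of them has $\Gamma_j>\alpha$. In that case let $x^j$ be the first such point, and let $u_j$ be its restriction to $B_j$. Otherwise let $u_j=0$. Put $u=\sum_ju_j$.
3. For each successful $j$, restrict $x^j\sqcap u$ to a $\rho$-random subset of $[n]\setminus B_j$, obtaining $w^j$. Verify $\Delta(w^j,u_j)\ge\Delta(x^j-u_j,u_j)$.
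4. Color the coordinates independently with $t$ colors, splitting $u_j$ into $u_{j,1},\dots,u_{j,t}$. Put $w=\sum_ju_{j,1}$ and $w_{-j}=w-u_{j,1}$. Verify (I2) at each $w_{-j}$ with the pieces of $u_j$, and verify (I3) at $w$ with the pieces $u_{j,1}$.

Call $j$ *heavy* if $\Pr[\Gamma_j>\alpha]\ge\delta$. A heavy $j$ is successful with probability at least $1/2$. Condition on its success and on the draws for the other blocks.

The point $x^j$ has divergence at most $\ln(1/\delta)$ from uniform. By the chain rule, the same bound holds for its part outside $B_j$, conditionally on $u_j$. Restricting to the random subset leaves divergence at most $\rho\ln(1/\delta)\le1/2$.

If that part were uniform, $w^j$ would keep each nonzero coordinate of $u-u_j$ independently with probability $1/t$, exactly as $w_{-j}$ does. By Pinsker's inequality, $(u_j,w^j)$ and $(u_j,w_{-j})$ are therefore within total variation distance $1/2$. Step 3 now gives, without conditioning,
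$$\Pr[\Delta(w_{-j},u_j)>\alpha]\ge\tfrac14-\xi.$$
By (I2) and the symmetry of the colors on $B_j$,
$$\mathbb E\,\Delta(w_{-j},u_{j,1})_+\ge\frac\alpha t\left(\frac14-2\xi\right).$$
By (I3), the left sides sum to at most $1+m\xi$. So there are $O(t(1+m\xi)/\alpha)$ heavy blocks.

If $k=1$, also run the check on $f(\mathbf1-x)$. This gives the same bounds for $\Gamma'_j(x)=(f(x)-f(x^{B_j\to1}))_+$. If $k\ge2$, put $\Gamma'_j=\Gamma_j$.

Inequality (1) for the pair $(x,x^{*j})$ reads $f(x)+f(x^{*j})\ge2c_{B_j}(x)$. Unless it fails,
$$Z_{B_j}(x)\le\max\{\Gamma_j(x),\Gamma'_j(x),\Gamma_j(x^{*j}),\Gamma'_j(x^{*j})\}.$$
Since $x^{*j}$ is uniform, part 1 follows from step 1, and part 2 follows from the count of heavy blocks. ∎

### 3.3 Random minors

Choose a uniformly random map $\rho:[n]\to[m]$ and independent uniform permutations $\pi_i$ of $\Sigma$ that fix $0$. Put $X(y)_i=\pi_i(y_{\rho(i)})$. We call $h=f\circ X$ a *random minor* of $f$ on $m$ variables. Since $X$ commutes with $\sqcap$ and $\sqcup$, a violated pair of $h$ gives one of $f$.

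**Proposition 3.2.** *Let $m_0=\lceil(2k/\varepsilon)^C\rceil$ for a large enough $C=C(p)$, and let $m=m_0^4$. There is a check with $\mathrm{poly}(m_0)$ queries with the following property. If $f$ is $\varepsilon$-far from $\mathcal K_n$ and passes at level $m_0^{-2}$, then a random minor on $m$ variables is $\varepsilon/2$-far from $\mathcal K_m$ with probability at least $0.9$.*

*Proof.* The check has two parts.

**The function is close to a junta.** This part follows the random-partition method of junta testing [FKRSS04]. Run Lemma 3.1 on a uniformly random partition into $m_0$ blocks, with $\alpha=m_0^{-1/10}$ and $\delta=m_0^{-2}$. Its bounds are linear in $\xi$, so they can be averaged over the partition.

Call a block *exceptional* if it fails the probability bound in part 2. Put $J=\lceil k\log m_0/\alpha^2\rceil$. There are at most $J$ exceptional blocks, except with probability $O(\alpha)$.

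Let $\iota_i$ be the total weight of the sets of size at most $J$ that contain $i$. Then $\sum_i\iota_i\le J$, so the set $I=\{i:\iota_i>J/m_0\}$ has at most $m_0$ elements. We bound the expected weight of three kinds of sets $S\not\subseteq I$, on the event that at most $J$ blocks are exceptional.

- *Sets meeting a nonexceptional block.* The sets meeting a block $B$ have weight at most $\mathbb EZ_B^2\le\alpha\,\mathbb EZ_B+\Pr[Z_B>\alpha]$. The expected sum over nonexceptional blocks is $O(\alpha)$.
- *Sets of size greater than $J$ inside the exceptional blocks.* Two of the first $J+1$ elements must share a block. The expected weight is at most $(J+1)^2/m_0$.
- *The remaining sets.* Put $\iota(B)=\sum_{i\in B\setminus I}\iota_i$. Then $\mathbb E\sum_B\iota(B)^2\le2J^2/m_0$. By Cauchy–Schwarz, the expected weight is at most $\sqrt{2J^3/m_0}$.

All three bounds are $O(\alpha)$. Let $f_I$ be the average of $f$ over the coordinates outside $I$. We have shown that $\|f-f_I\|_2=O(m_0^{-1/20})$.

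**The minor sees the same junta.** Let $\mu_q$ give each coordinate, independently, a uniform nonzero label with probability $q$ and the value $0$ otherwise. For fixed $y$, the point $X(y)$ has law $\mu_{|y|/m}$.

Let $q^-\le q^+$ be the numbers $|y|/m$ and $k/(k+1)$, and put $\theta=q^+-q^-$. Couple $x^-\sim\mu_{q^-}$ and $x^+\sim\mu_{q^+}$ coordinatewise so that $x^-\preceq x^+$.

The check draws a uniform $y$. If $\theta>0$, then $1/\theta\le(k+1)m$, and it does the following.

- It verifies (I3) at $x^+$ for $\lfloor q^+/\theta\rfloor$ disjoint random pieces, each distributed as $x^+-x^-$ given $x^+$.
- It verifies (I4) at $x^-$ for $\lfloor(1-q^-)/\theta\rfloor$ disjoint random pieces, each distributed as $x^+-x^-$ given $x^-$.

Both numbers of pieces are $\Omega(1/(k\theta))$, and $\mathbb E\theta\le m^{-1/2}=m_0^{-2}$. Hence $\mathbb E|f(x^+)-f(x^-)|=O(k/m_0^2)$. Also, $x^-$ and $x^+$ differ on $I$ with probability at most $1/m_0$. One of the two points is uniform, so
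$$\mathbb E\,\|h-f_I\circ X\|_1=O(m_0^{-1/20}).$$

For functions bounded by $1$ we have $\|\cdot\|_p\le\|\cdot\|_1^{1/p}$. Thus $\|f-f_I\|_p\le\varepsilon/4$. Moreover, with probability at least $0.9$, the map $\rho$ is injective on $I$ and $\|h-f_I\circ X\|_p\le\varepsilon/4$.

On this event, take any $g\in\mathcal K_m$. Average it over the coordinates outside $\rho(I)$ and undo the relabeling. The result is a member of $\mathcal K_n$ within $\|g-f_I\circ X\|_p$ of $f_I$. Therefore $\|g-h\|_p\ge\varepsilon/2$. ∎

## 4 Testing by approximation and duality

We now work with $h:\Sigma^m\to[0,1]$. For $I\subseteq[m]$ and a positive integer $D$, define
$$\mathsf T_I=\exp\Big(-\frac1D\sum_{i\notin I}L_i\Big).$$

### 4.1 Approximation in $\ell_p$

The *local check* with parameter $\delta$ runs Lemma 3.1 on the partition into singletons, for every power of two $\alpha\in[1/m,1]$. It also tests all squares at a uniform point.

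**Lemma 4.1.** *Suppose that $h$ passes the local check at level $\delta$.*

1. *If $k$ is fixed and $\delta=m^{-2\log m}$, then some $I$ with $|I|\le D$ satisfies $\|(1-\mathsf T_I)^2h\|_p\le D^{-1/\gamma_p}\,\mathrm{polylog}\,m$.*
2. *If $\delta=m^{-2}$, then $\|(1-\mathsf T_\emptyset)^2h\|_p=O(D^{-1/p})$, uniformly in $k$.*

*Proof.* Let $A$ be a sum of operators $L_i$. Then $e^{-sA}$ is a Markov operator, and $1-e^{-A/D}=\int_0^{1/D}e^{-sA}A\,ds$. So for all $q\ge1$,
$$\|(1-e^{-A/D})\varphi\|_q\le\|A\varphi\|_q/D. \tag{2}$$
Lemma 3.1(1) gives $\sum_i\|L_ih\|_1\le2\sum_i\mathbb EZ_{\{i\}}=O(1)$. Part 2 follows from (2) and the bound $|(1-\mathsf T_\emptyset)^2h|\le4$.

For part 1 we may assume that $D<m$ and that $m$ is large.

**Derivatives.** We have $|\partial_{i,a}h(x)|\le Z_{\{i\}}(x^{i\to a})+Z_{\{i\}}(x^{i\to0})$. Sort the coordinates in decreasing order of the least tested $\alpha$ for which $\Pr[Z_{\{i\}}>\alpha]\le5\delta$. Lemma 3.1(2) then gives $K=O(\log^2m)$ such that
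$$\Pr[|\partial_{i,a}h|>K/i]=O(\delta),\qquad\text{and hence}\qquad\|\partial_{i,a}h\|_{\log m}=\tilde O(1/i). \tag{3}$$

Next we argue as in [FV15, Lemma 4.1]. The variables $\chi_i=\mathbf1[x_i=a]-\mathbf1[x_i=0]$ are independent and centered, and $\mathbb E\,\partial_{i,a}\varphi=(k+1)\mathbb E[\chi_i\varphi]$. By Cauchy–Schwarz,
$$\Big|\sum_{i<j}\mathbb E\,\partial_{i,a}\partial_{j,b}h\Big|\le(k+1)\sqrt j\,\|\partial_{j,b}h\|_2=\tilde O(j^{-1/2}).$$
Each $\partial_{i,a}\partial_{j,b}h$ lies in $[-2K/j,0]$, except with probability $O(\delta)$. Also $|L_ih|\le\sum_a|\partial_{i,a}h|$ and $|L_iL_jh|\le\sum_{a,b}|\partial_{i,a}\partial_{j,b}h|$. Therefore
$$\sum_{i<j}\|L_iL_jh\|_1=\tilde O(j^{-1/2}),\qquad\sum_{i<j}\|L_iL_jh\|_2^2=\tilde O(j^{-3/2}). \tag{4}$$

**Dyadic scales.** Take $I=[D]$ and $u=(1-\mathsf T_I)^2h$. Let $\mathsf U_s=\exp(-\frac1D\sum_{D<i\le s}L_i)$, with $L_i=0$ for $i>m$. Then $u$ is the sum over $s=D,2D,4D,\dots$ of $O(\log m)$ terms
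$$u_s=\big[(1-\mathsf U_{2s})^2-(1-\mathsf U_s)^2\big]h=(\mathsf U_s-\mathsf U_{2s})(2-\mathsf U_s-\mathsf U_{2s})h.$$
Applying (2) to both factors, and then (3) and (4), gives
$$\|u_s\|_1\le\frac2{D^2}\sum_{s<j\le2s}\ \sum_{i\le2s}\|L_iL_jh\|_1=\tilde O(s^{1/2}/D^2).$$

The operator defining $u_s$ multiplies $h^{=S}$ by a number $\lambda_S\in[0,2]$ that is at most $2\,|S\cap(s,2s]|\,|S\cap[2s]|/D^2$. Since $\lambda_S^2\le2\lambda_S$,
$$\|u_s\|_2^2\le\frac4{D^2}\sum_{s<j\le2s}\ \sum_{i\le2s}\|L_iL_jh\|_2^2=\tilde O(s^{-1/2}/D^2).$$

The powers of $s$ cancel in the bound $\mathbb E|u_s|^{3/2}\le\|u_s\|_1^{1/2}\|u_s\|_2=\tilde O(D^{-2})$. Hence $\|u\|_{3/2}=\tilde O(D^{-4/3})$, which settles the case $p\le3/2$.

**Larger $p$.** By (2) and (3), $\|u\|_{\log m}=\tilde O(1/D)$. Markov's inequality gives $|u|=\tilde O(1/D)$, except with probability $m^{-p-1}$. Therefore
$$\mathbb E|u|^p\le\tilde O(D^{3/2-p})\,\mathbb E|u|^{3/2}+4^pm^{-p-1}=\tilde O(D^{-p-1/2}).\qquad∎$$

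### 4.2 From an approximation to a witness

**Lemma 4.2.** *Let $\hat h:\Sigma^m\to[0,1]$ be at $\ell_p$ distance more than $2\eta$ from $\mathcal K_m$. There is a distribution on squares and triangles such that every $h:\Sigma^m\to[0,1]$ with $\|h-\hat h\|_p\le\eta$ violates a sample with probability at least $\eta/m^2$.*

*Proof.* The *excess* of an instance of (1) is its right side minus its left side. It is linear in $h$ and at most $2$. The function $\phi(x)=1-(1-|x|/m)^2$ has excess at most $-2/m^2$ on every square and triangle.

If all these excesses of $h$ were at most $2\eta/m^2$, then $(1-\eta)h+\eta\phi$ would lie in $\mathcal K_m$ and be within $2\eta$ of $\hat h$. So each $h$ in the compact convex set under consideration has some excess above $2\eta/m^2$. By the minimax theorem, a single distribution gives expected excess at least $2\eta/m^2$ for all of them. ∎

### 4.3 Algorithm

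For Theorem 1(1), take $D=\lceil\varepsilon^{-\gamma_p}\log^Cm\rceil$. For Theorem 1(2), take $D=\lceil C\varepsilon^{-p}\rceil$. Choose $\delta$ as in the corresponding part of Lemma 4.1. Put $D'=\lceil CD\log(1/\varepsilon)\rceil$ and $\zeta=\frac12(\varepsilon/16)^p$. Here $C$ is a large constant.

**Algorithm 1.** Reject as soon as a violated pair is found. Otherwise accept at the end.

1. Run the check of Proposition 3.2 on $f$, $5m_0^2$ times.
2. Draw a random minor $h$ on $m$ variables. Run the local check on it $\lceil5/\delta\rceil$ times.
3. Estimate $\sum_{|S|\le D'}h^{=S}$ to $\ell_2$ error $\zeta$ from uniform samples. Call the estimate $h'$.
4. For each $I\subseteq[m]$ with $|I|\le D$, let $\hat h_I$ be $(2\mathsf T_I-\mathsf T_I^2)h'$ clipped to $[0,1]$. If $\hat h_I$ is more than $\varepsilon/4$ from $\mathcal K_m$, test $h$ on $\lceil40m^2/\varepsilon\rceil$ samples from Lemma 4.2 with $\eta=\varepsilon/8$.

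### 4.4 Analysis

*Proof of Theorem 1.* The error is one-sided by construction.

An orthonormal product basis has $(km)^{O(D')}$ elements of degree at most $D'$. Each coefficient of $h$ has a one-sample estimator of variance at most $1$. So step 3 succeeds with probability $0.99$ using $(km)^{O(D')}/\zeta^2$ queries. The total number of queries is $(km)^{O(D')}+\mathrm{poly}(k,m,1/\delta)$, which gives both stated bounds.

Let $f$ be $\varepsilon$-far. If it does not pass the first check at level $m_0^{-2}$, step 1 rejects with probability $0.99$. Otherwise $h$ is $\varepsilon/2$-far with probability $0.9$. For such an $h$, either step 2 rejects with probability $0.99$, or Lemma 4.1 applies.

In the latter case there is a set $I$ for which $\tilde h=(2\mathsf T_I-\mathsf T_I^2)h$ satisfies $\|h-\tilde h\|_p\le\varepsilon/16$. The multipliers of $2\mathsf T_I-\mathsf T_I^2$ lie in $[0,1]$. Above degree $D'$ they are at most $2e^{-(D'-D)/D}\le\zeta$.

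So $\hat h_I$ is within $2\zeta$ of the clipped $\tilde h$ in $\ell_2$, and hence within $\varepsilon/16$ of it in $\ell_p$. Thus $\|h-\hat h_I\|_p\le\varepsilon/8$, and $\hat h_I$ is $3\varepsilon/8$-far from $\mathcal K_m$. Step 4 then rejects with probability $0.99$. ∎

## 5 A gadget for comparing keys

### 5.1 Setup

Let $V^-$ and $V^+$ be layers $r$ and $r+1$ of $\{0,1\}^{2r+1}$, and let $M=|V^-|=|V^+|$. Put $T=2r+4$ and define the grids
$$P=\{0,1\}^{2r+1}\times\{0,1,2\}\times\{0,1\},\qquad\mathcal G=\{0,\dots,T\}\times P.$$
We write points of $\mathcal G$ as $c=(t,\omega,s,\sigma)$, and set $\nabla_tG(x)=G(t,x)-G(t-1,x)$.

For $\omega\in V^-\cup V^+$, let $\omega^\circ=(\omega,1,0)$. For $\omega\in V^-$, let $\omega^{\mathsf a}=(\omega,1,1)$ and $\omega^{\mathsf b}=(\omega,2,0)$. For $\omega\in V^+$, let $\omega^{\mathsf b}=(\omega,0,0)$. Define sets $\mathcal E_t$ of edges of $P$ as follows.

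- $\mathcal E_1=\mathcal E_T$ consists of all edges $\omega^\circ\omega^{\mathsf b}$.
- $\mathcal E_2$ consists of these and all edges $\omega^\circ\omega^{\mathsf a}$.
- For $i\in[2r+1]$, the set $\mathcal E_{2+i}$ contains the *mixing edges* $\omega^\circ(\omega+e_i)^\circ$ with $\omega\in V^-$ and $\omega_i=0$. It also contains $\omega^\circ\omega^{\mathsf b}$ for each $\omega^\circ$ that these edges miss.

The square formed by $\{t-1,t\}$ and an edge of $\mathcal E_t$ is called *designated*. We partition $\mathcal G$ into
$$\mathcal G_0=\{s=1,\ \sigma=0,\ 0<t<T\},\qquad\mathcal G_2=\{s\ne1\},\qquad\mathcal G_1=\mathcal G\setminus(\mathcal G_0\cup\mathcal G_2).$$

For $S\subseteq V^-$, let $\Lambda_S(G)$ be $1/M$ times the sum of the second differences of $G$ on the designated squares, with one restriction. At $t=2$, for $\omega\in V^-$, we use only $\omega^\circ\omega^{\mathsf a}$ if $\omega\in S$, and only $\omega^\circ\omega^{\mathsf b}$ if $\omega\notin S$. Then
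$$\Lambda_S(G)\le0\quad\text{for every submodular }G. \tag{5}$$

In this sum, each $\omega^\circ$ lies on exactly one edge at each time. It is always the lower end if $\omega\in V^-$, and always the upper end if $\omega\in V^+$. Its terms therefore telescope, and $\mathcal G_0$ cancels. For every $G$,
$$\Lambda_S(G)=\sum_{c\notin\mathcal G_0}\lambda_{S,c}\,G(c),\qquad|\lambda_{S,c}|\le2/M. \tag{6}$$

### 5.2 Construction

**Lemma 5.1.** *There is $H:\mathcal G\to\mathbb Z$ with $|H|\le\mathrm{poly}(r)$ whose second difference is $0$ on designated squares and at most $-1$ on all other squares.*

*Proof.* Let $\mathrm{rk}$ be the sum of the coordinates on $P$. Every edge of $\mathcal E_t$ joins ranks $r+1$ and $r+2$. On both of its ends put $D_t=-4(r+1)-j$. Here $j=2$ for a mixing edge, $j=1$ for any other edge at $V^-$, and $j=3$ for any other edge at $V^+$. Elsewhere put $D_t=-4\,\mathrm{rk}$.

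We claim that $D_t$ strictly decreases along each edge outside $\mathcal E_t$. This is immediate unless both ends lie on edges of $\mathcal E_t$. In that case the edge is $\omega^\circ\omega'^\circ$ with $\omega\in V^-$ and $\omega'\in V^+$. For $t\in\{1,2,T\}$, its ends have $j$-values $(1,3)$. For $t=2+i$ we have $\omega_i=\omega'_i$, and the values are $(2,3)$ or $(1,2)$. This proves the claim.

Take $H(t,x)=\sum_{t'\le t}D_{t'}(x)-7T\,\mathrm{rk}(x)^2$. The claim handles squares involving time. Since $|D_t+4\,\mathrm{rk}|\le3$, every other square has second difference at most $12T-14T$. ∎

**Lemma 5.2.** *For $A,B\subseteq V^-$ there is $\Psi_{A,B}:\mathcal G\to[-4T,4T]$ with the following properties.*

1. *On $\mathcal G_1$ it depends only on $A$, and on $\mathcal G_2$ only on $B$.*
2. *$\Lambda_S(\Psi_{A,B})=(|A\cap S|+|B\setminus S|)/M-7/8$.*
3. *If $|A\cup B|\le7M/8$, its second differences on designated squares are nonpositive.*

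*Proof.* Put $\beta=|A\cup B|/M-\mathbf1_{A\cup B}$ on $V^-$ and $\beta=0$ on $V^+$. Then $|\beta|\le1$ and $\sum\beta=0$.

The subgraph of the cube on $V^-\cup V^+$ is edge-transitive, has $M(r+1)$ edges, and has diameter $2r+1$. For each ordered pair $(\omega,\omega')$, send $\beta(\omega)/(2M)$ units from $\omega$ to $\omega'$, spread evenly over the shortest paths. Let $\varphi(e)$ be the net upward flow on an edge $e$. Then $\sum_{e\ni\omega}\varphi(e)=\beta(\omega)$. By edge-transitivity, $|\varphi|\le2(2r+1)/(r+1)\le4$.

Set $\Psi(0,\cdot)=0$. For $\omega\in V^-$, put
$$\nabla_2\Psi(\omega^{\mathsf a})=\mathbf1_A(\omega),\qquad\nabla_2\Psi(\omega^{\mathsf b})=\mathbf1_B(\omega),\qquad\nabla_2\Psi(\omega^\circ)=\tfrac78-\beta(\omega).$$
At both ends of a mixing edge $e\in\mathcal E_t$, put $\nabla_t\Psi=\varphi(e)$. All other increments are zero.

Then $\Psi(T,\omega^\circ)$ equals $7/8$ on $V^-$ and $0$ on $V^+$, which gives parts 1 and 2. The only nontrivial condition in part 3 is $7/8-\beta\ge\mathbf1_{A\cup B}$, and this is the hypothesis. ∎

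Encode $c\in\mathcal G$ by a string $u$ of $O(r^2)$ *control bits*, with one block per coordinate. A binary coordinate uses one bit, and $s$ is the sum of two bits. For $t$, take the weight of $T^2$ bits, subtract $T^2/2$, and clip to $[0,T]$.

Each value of $c(u)$ has probability $\Omega(1/|\mathcal G|)$, and $|\mathcal G|\le M\,\mathrm{poly}(r)$. A bar denotes averaging over the strings $u$ with a given $c(u)$. By Fact 2.2, this preserves submodularity.

**Proposition 5.3.** *Let $d$ be even. Assign sets $A(z),B(z)\subseteq V^-$ to each $z\in\{0,1\}^d$, both empty unless $|z|=d/2$. There is a function $F(u,z_1,z_2)$, given by a fixed formula in $u,|z_1|,|z_2|,A(z_1),B(z_2)$, with the following properties.*

1. *$F(0)=0$, and the marginal of bit $i$ lies in $[0,w_i]$. The $w_i$ do not depend on the sets, and $W:=\sum_iw_i\le d\,\mathrm{poly}(r)$.*
2. *If $|A(z_1)\cup B(z_2)|\le7M/8$ for all $z_1,z_2$, then $F$ is submodular.*
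3. *For $c\in\mathcal G_1$, $\bar F(c,z_1,z_2)$ is a function of $z_1$ plus an affine function of $z_2$. For $c\in\mathcal G_2$ the roles are reversed.*
4. *If $|z_1|=|z_2|=d/2$, then $\Lambda_S(\bar F(\cdot,z_1,z_2))=\Lambda_S(\Psi_{A(z_1),B(z_2)})$.*

*Proof.* Put $h_i=|z_i|-d/2$, $\tau_i=\operatorname{sgn}h_i$, and $\kappa_i=|h_i-1|+|h_i|+|h_i+1|$. Define
$$\begin{aligned}F_0={}&\Psi_{A(z_1),B(z_2)}(c)+C_1\big(t(1-s)|\tau_2|-\mathbf1_{\mathcal G_0}(c)\,\tau_1\tau_2\big)\\&-C_2\Big(\mathbf1[s=1]\,\kappa_1+\big(\mathbf1[s\ne1]+\mathbf1[\sigma=0,\ 0<t<T]\big)\kappa_2\Big),\\[2pt]F_1={}&F_0-C_3|u|(|z_1|+|z_2|)+C_4H(c)-C_5\sum_{\text{blocks }J}|u_J|^2,\end{aligned}$$
where $c=c(u)$. Choose the constants in order, each large enough, with $C_1,C_2,C_3\le\mathrm{poly}(r)$ and $C_4,C_5\le d\,\mathrm{poly}(r)$. We check each kind of square.

- *One bit from each $z_i$.* The $\Psi$ term contributes only if $c\in\mathcal G_0$ and both edges meet the middle layer. In that case the $\tau_1\tau_2$ term contributes $-C_1$.
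- *Two bits of $z_i$.* The first line of $F_0$ contributes only if the square meets the middle layer and $\kappa_i$ has a nonzero coefficient. In that case the second line contributes at most $-2C_2$.
- *A control bit and a bit of $z_i$.* Changing a bit of $z_i$ changes $F_0$ by at most $\mathrm{poly}(r)$, so $C_3$ dominates.
- *Two control bits in one block.* Here $C_5$ dominates.
- *Control bits in different blocks.* The second difference is either zero or that of $F_0+C_4H$ on a square of $\mathcal G$. If that square is not designated, $C_4$ dominates.

It remains to consider designated squares, on which $H$ contributes zero. The indicators in $F_0$ change with time only at steps $1$ and $T$. At those steps, every designated edge changes $s$ and has $\sigma=0$. So the $\kappa_i$ terms contribute zero.

If the edge changes $s$, the $C_1$ term contributes at most $C_1(-|\tau_2|+|\tau_1\tau_2|)\le0$. Otherwise it contributes zero. Lemma 5.2(3) now gives part 2 for $F_1$.

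The marginals of $F_1$ are bounded by $\mathrm{poly}(r)$ for bits of $z_i$, and by $d\,\mathrm{poly}(r)$ for control bits. Adding a fixed affine function gives an $F$ that satisfies part 1. Part 3 can be read from the formula. For part 4, when $\tau_1=\tau_2=0$, only $\Psi$ contributes to the second differences of $\bar F$ on designated squares. ∎

### 5.3 The hard distributions

Suppose that each input half in the middle layer has an *address* $\mathrm{ad}(\cdot)$ in a set of size $N$. Choose keys $S_1,\dots,S_{2N}\subseteq V^-$ with $|S_i\setminus S_j|\ge M/8$ for all $i\ne j$. Random sets work once $M\ge C\log N$, by Hoeffding's inequality. So we can take $r=O(\log\log N)$.

Given injections $\pi_1,\pi_2$ from the addresses to $[2N]$, put
$$A(z)=S_{\pi_1(\mathrm{ad}(z))},\qquad B(z)=V^-\setminus S_{\pi_2(\mathrm{ad}(z))}.$$
In the YES distribution, the injections are uniform subject to having disjoint images. The hypothesis of Proposition 5.3(2) then holds. In the NO distribution, they are uniform subject to having equal images.

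**Lemma 5.4.** *Distinguishing YES from NO with advantage $1/3$ takes $\Omega(\sqrt N)$ queries.*

*Proof.* A query reads at most one entry of each injection. Answer each new entry with a uniform unused element of $[2N]$. This simulates YES exactly.

For NO, draw the bijection $\pi_2^{-1}\pi_1$ independently of the simulation. The simulation is exact until two entries matched by this bijection have both been read. In $q$ queries, this happens with probability at most $q^2/N$. ∎

## 6 The lower bound for fixed $k$

Let $d$ be large and even. Call a quantity *negligible* if it is $d^{-\omega(1)}$. Write $\nu\lesssim\mu$ if $\nu$ is at most $\mathrm{polylog}(d)\,\mu$ plus a measure of negligible mass.

### 6.1 Sampling submodular functions

**Lemma 6.1.** *There are $N=2^{\tilde\Omega(d)}$ distributions $\mathcal C_v$, $v\in\mathbb Z_N$, on the middle layer of $\{0,1\}^d$, and a map $\mathrm{ad}$ from that layer to $\mathbb Z_N$, with the following properties.*

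1. *For uniform $v$ and $z\sim\mathcal C_v$, we have $\Pr[\mathrm{ad}(z)\ne v]\le0.01$.*
2. *The average of the $\mathcal C_v$ is $\lesssim$ the uniform distribution on the middle layer.*
3. *For every $v$ and every submodular $e:\{0,1\}^d\to\mathbb R$,*
$$|\mathbb E_{\mathcal C_v}e|\le\mathrm{polylog}(d)\,\|e\|_1+d^{-\omega(1)}\|e\|_\infty. \tag{7}$$

*Proof.* Put $b=\lfloor d/\log^2d\rfloor$ and $R=\lfloor d/\log^4d\rfloor$. Let $N=\lfloor\eta2^R\rfloor$ for a small constant $\eta$, and let $U$ be uniform on $\{0,1\}^b$.

**Two kinds of sets.** Take a matching of $R$ pairs in $[b]$. Its *positive set* consists of the strings that agree on each pair. Its *negative set* consists of those that disagree on each pair. We identify each set with the uniform distribution on it. Applying the square inequality one pair at a time shows that, for submodular $e$,
$$\mathbb E_{\text{positive}}\,e\ \le\ \mathbb E_U\,e\ \le\ \mathbb E_{\text{negative}}\,e. \tag{8}$$

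Call $y$ *central* if $x=|y|-b/2$ satisfies $|x|\le\sqrt d$. By Hoeffding's inequality, a point of either set is central except with negligible probability.

We claim that a fixed central $y$ lies in either set of a random matching with probability $O(2^{-R})$. By symmetry, this probability equals
$$2^{-R}\,\frac{\Pr[X+R+\mathrm{Bin}(b-2R,\frac12)=|y|]}{\Pr[\mathrm{Bin}(b,\frac12)=|y|]}.$$
Here $X$ is a sum of $R$ random signs in the positive case, and $X=0$ in the negative case. By Stirling's formula, the numerator is $O(b^{-1/2})\,\mathbb E\exp(-2(x-X)^2/b)$, and the denominator is $\Omega(b^{-1/2})\exp(-2x^2/b)$. Their ratio is
$$O(\mathbb E\exp(4xX/b))=O(\exp(8x^2R/b^2))=O(1),$$
as claimed.

Choose positive sets $P_j$, $j\in\mathbb Z_N$, from independent random matchings. Draw a uniform $j$ and then $y\sim P_j$. If $y$ is central, the number of other sets containing it is binomial with mean $O(\eta)$. So this number is nonzero with probability $O(\eta)$, and it exceeds $\log d$ with negligible probability.

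By Markov's inequality, we can fix the sets so that both estimates hold. Their average $\bar P$ then satisfies $\bar P\lesssim U$. Fix negative sets $Q_j$, with average $\bar Q\lesssim U$, in the same way.

**Combining the two kinds.** Define $\nu_v$ on $\{0,1\}^{2b}$ by drawing a uniform $j$ and then a point of $P_j\times Q_{j+v}$. Applying (8) to one half at a time gives
$$\mathbb E_{\bar P\times U}\,e\ \le\ \mathbb E_{\nu_v}e\ \le\ \mathbb E_{U\times\bar Q}\,e.$$
The outer terms no longer involve $v$, and both of their distributions are $\lesssim U\times U$. So $\nu_v$ satisfies (7).

Decode each half to the first set containing it, or arbitrarily if there is none. Let the address be the second index minus the first. For uniform $v$, it is wrong with probability $O(\eta)$.

**Moving to the middle layer.** To sample $\mathcal C_v$, draw $y\sim\nu_v$ and append a uniform $w\in\{0,1\}^{d-2b}$ of weight $d/2-|y|$. Use the address of $y$. This gives part 1.

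The uniform distribution on the middle layer gives probability $\Omega(2^{-2b})$ to each $y$ with central halves. It also has the same conditional law of $w$. This gives part 2.

For part 3, let $G(y,j)$ be the average of $e(y,w)$ over $|w|=d/2-b+j$. This function is submodular on its grid and concave in $j$. Each level with $|j|\le3\sqrt d$ has probability $\Theta(d^{-1/2})$. So there is an integer $L\in[2\sqrt d,3\sqrt d]$ with $\|G(\cdot,\pm L)\|_1=O(\|e\|_1)$.

Let $G_{\min}(y)=\min\{G(y,-L),G(y,L)\}$, and let $G_{\mathrm{av}}(y)$ be the average of $G(y,j)$ over $|j|\le L$. Both are submodular and have $\ell_1$ norm $O(\|e\|_1)$. A nonnegative concave sequence is at most three times its average, so
$$G_{\min}(y)\le G(y,j)\le3G_{\mathrm{av}}(y)-2G_{\min}(y)\qquad\text{for }|j|\le L.$$
Finally, $\mathbb E_{\mathcal C_v}e=\mathbb E_{\nu_v}G(y,b-|y|)$, and $|b-|y||\le L$ except with negligible probability. Apply (7) for $\nu_v$ to $G_{\min}$ and to $G_{\mathrm{av}}$. ∎

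### 6.2 Distance of the NO instances

Use these addresses in Section 5.3. Then $r=O(\log d)$ and $W=\tilde O(d)$.

**Lemma 6.2.** *Let $F$ be a NO instance, and let $g$ be submodular with $\|g\|_\infty\le\mathrm{poly}(d)$. Then $\|g-F\|_p=\tilde\Omega(d^{-1/(2p)})$.*

*Proof.* Put $e=\bar g-\bar F$. Draw a uniform pair $(v_1,v_2)$ with $\pi_1(v_1)=\pi_2(v_2)$, and let $S$ be their common key. Draw $z_1\sim\mathcal C_{v_1}$ and $z_2\sim\mathcal C_{v_2}$ independently.

With probability at least $0.98$, both addresses are correct and $\Lambda_S(\bar F(\cdot,z_1,z_2))=1/8$. In all cases this quantity is at least $-7/8$. By (5), $\mathbb E\,\Lambda_S(e(\cdot,z_1,z_2))\le-0.1$. By (6),
$$0.1\le\frac2M\sum_{c\notin\mathcal G_0}\mathbb E_{v_1,v_2}\big|\mathbb E_{z_1,z_2}\,e(c,z_1,z_2)\big|. \tag{9}$$

Let $c\in\mathcal G_1$. Then $\bar F(c,z_1,\cdot)$ is affine, so $e(c,z_1,\cdot)$ is submodular. Apply Lemma 6.1(3) to $z_2$, and then Lemma 6.1(2) to $z_1$. Up to a negligible error, the term for $c$ in (9) is at most
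$$\mathrm{polylog}(d)\ \mathbb E\big[\,|e(c,z_1,z_2)|\ \big|\ |z_1|=d/2\,\big]\le\tilde O(d^{1/(2p)})\,\|e(c,\cdot,\cdot)\|_p,$$
where $z_1$ and $z_2$ are now uniform. The last step uses that the middle layer has measure $\Theta(d^{-1/2})$. The case $c\in\mathcal G_2$ is symmetric.

By Jensen's inequality, $\sum_c\|e(c,\cdot,\cdot)\|_p=O(|\mathcal G|)\,\|g-F\|_p$. Since $|\mathcal G|\le M\,\mathrm{poly}(r)$, the lemma follows from (9). ∎

### 6.3 Proof of Theorem 2

Choose $\beta=O(k\log d)$ so that each support pattern of a uniform point of $\Sigma^\beta$ has probability at most $d^{-2}$. Collecting patterns in decreasing order of size gives a monotone Boolean function $\phi$ of the support with $|\mathbb E\phi-\frac12|\le d^{-2}$.

Replace bit $i$ of $F$ by a block $x^{(i)}\in\Sigma^\beta$, put $y_i=\phi(x^{(i)})$, and define
$$f(x)=F(y)+\Phi(x),\qquad\Phi(x)=\sum_iw_i\,|x^{(i)}|\,\big(2\beta-|x^{(i)}|\big).$$
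This function is monotone, with values in $[0,W']$ for $W'=(1+\beta^2)W=\tilde O(d)$.

Suppose that $F$ is a YES instance. Squares across two blocks hold because $\phi$ is monotone. Within block $i$, the term $F(y)$ has second difference at most $w_i$, while $\Phi$ contributes $-2w_i$. So $f$ is $k$-submodular.

Suppose that $F$ is a NO instance, and let $g$ be $k$-submodular with values in $[0,W']$. By Harris's inequality and Strassen's coupling theorem, the supports of a block conditioned on $\phi=0$ and on $\phi=1$ can be coupled to be nested. Give them common labels. By Fact 2.2, $\mathbb E[g\mid y]$ is then submodular.

The function $\mathbb E[\Phi\mid y]$ is affine, so $g'=\mathbb E[g-\Phi\mid y]$ is submodular too. Since $F$ has $O(d)$ bits, the law of $y$ is pointwise at least half the uniform law. Jensen's inequality and Lemma 6.2 give
$$\|g-f\|_p\ge\tfrac12\|g'-F\|_p=\tilde\Omega(d^{-1/(2p)}).$$

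Thus $f/W'$ is $\tilde\Omega(d^{-1-1/(2p)})$-far from $\mathcal K_n$. This is at least $\varepsilon$ for some $d=\tilde\Omega(\varepsilon^{-2p/(2p+1)})$. By Lemma 5.4, a tester needs $\Omega(\sqrt N)=2^{\tilde\Omega(d)}$ queries. Adding irrelevant coordinates preserves the distance, by averaging, so the bound holds for all larger $n$. ∎

## 7 The lower bound for growing $k$

In this section all constants are absolute. Since $\|\cdot\|_p\ge\|\cdot\|_1$, it suffices to treat $p=1$.

### 7.1 Setup

Let $b=\Theta(\varepsilon^{-c_0})$ be even, and put $d=b^2$. Let $\mathbb F$ be the field of order $k/4$, and fix distinct $\theta_1,\dots,\theta_d\in\mathbb F$. Identify the $k$ nonzero labels with
$$\mathbb F\times\{0,1\}\times\{\text{real},\text{null}\}.$$
Write $\lambda(a)$ for the field element of a label $a$. Two labels that differ only in the middle entry are *twins*. The address of $x\in\Sigma^d$ is
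$$\mathrm{ad}(x)=\sum_{i:\ x_i\text{ real}}\lambda(x_i)\,(1,\theta_i,\dots,\theta_i^{b-1})\in\mathbb F^b.$$
So $N=(k/4)^b$, and $r=O(\log\log N)=O(\varepsilon^{-c_0})$.

The input consists of control coordinates, two halves $x_1,x_2\in\Sigma^d$, and two switches $x_\top$ and $x_\bot$. There are $n=O(\varepsilon^{-2c_0})\le k/4$ coordinates in all.

Let $u,z_1,z_2$ indicate the real labels in the first three groups. If $x_\top$ is real, replace $z_1$ by the all-ones string. When $|z_1|=d/2$, compute $A$ from $\mathrm{ad}(x_1)$, and when $|z_2|=d/2$, compute $B$ from $\mathrm{ad}(x_2)$. Define
$$f(x)=\begin{cases}nW+F(u,z_1,z_2)&\text{if }x_\bot\text{ is real},\\ W\cdot\#\{\text{real labels of }x\}&\text{otherwise.}\end{cases}$$
This function is monotone, with values in $[0,(n+1)W]$.

To check the squares of a YES instance, fix one nonzero label for each coordinate. The sets $A$ and $B$ then depend only on the supports, so Proposition 5.3 applies. Composing a monotone submodular function with ORs preserves submodularity, which handles $x_\top$. Making $x_\bot$ real changes the marginal of each other real label from $W$ to at most $W$. Hence YES instances are $k$-submodular.

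### 7.2 Analysis

Let $f$ be a NO instance. Let $g$ be $k$-submodular with values in $[0,(n+1)W]$, and put $\delta=\|g-f\|_1$.

Average $g$ over independent swaps of twins in every coordinate. This preserves $k$-submodularity and does not increase the distance to $f$. The triangle inequality for two twins now says that $g$ is monotone.

Let $\mu$ make each coordinate, independently, $0$ with probability $1/2$ and a uniform real label otherwise.

**Lemma 7.1.** *We have $\mathbb E_\mu|g-f|=O(n^2\delta)$.*

*Proof.* Fix a coordinate $i$. Draw $x$ uniformly among the points that have no zeros and in which $x_i$ and $x_\bot$ are null. Let $x^{[j]}$ be $x$ with coordinate $j$ replaced by a fresh null label. Let $x|_i$ keep only coordinate $i$ of $x$. By (I1) and monotonicity,
$$g(x|_i)\le g(x)-\sum_{j\ne i}\big(g(x)-g(x^{j\to0})\big)\le g(x)-\sum_{j\ne i}\big(g(x)-g(x^{[j]})\big).$$
The last expression vanishes when $f$ replaces $g$. At least half of $\Sigma^n$ has no zeros, so $x$ and each $x^{[j]}$ have density at most $16$. Therefore $\mathbb Eg(x|_i)=O(n\delta)$.

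We have $g(0)\ge0$, and marginals diminish. So filling the zeros of any point with random null labels raises $g$, in expectation, by an amount between $0$ and $O(n^2\delta)$. This operation leaves $f$ unchanged. It also turns $\mu$ into the uniform distribution on points without zeros, under which $\mathbb E|g-f|\le2\delta$. ∎

*Proof of Theorem 3.* Let $G(c,x_1,x_2)$ be the mean of $g$ under $\mu$, given $x_1$ and $x_2$, given $c(u)=c$, and given that $x_\bot$ is real and $x_\top=0$. Define $G^\top$ in the same way with $x_\top$ real. Let $e$ and $e^\top$ be the corresponding means of $g-f$.

Draw $x_1$ and $x_2$ uniformly, each with $d/2$ real labels and zeros elsewhere, conditioned on $\pi_1(\mathrm{ad}(x_1))=\pi_2(\mathrm{ad}(x_2))$. The function $G$ is submodular in $c$. Apply (5), (6) and Proposition 5.3(4) with the common key to obtain
$$\frac18\le\frac2M\sum_{c\notin\mathcal G_0}\mathbb E\,|e(c,x_1,x_2)|. \tag{10}$$

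Obtain $x_i'$ from $x_i$ by zeroing $b$ random real coordinates. Any $b$ of the vectors $(1,\theta_j,\dots,\theta_j^{b-1})$ are linearly independent, so $x'_i$ is independent of $\mathrm{ad}(x_i)$. Hence each of $(x_1,x_2')$, $(x_1',x_2)$ and $(x_1',x_2')$ is a pair of independent points, uniform on layers within $\sqrt d$ of the middle. Each pair has density $O(d)$ with respect to $\mu$.

Fix $c\notin\mathcal G_0$ and omit it from the notation. By (I1) and monotonicity,
$$G(x_1,x_2')+G^\top(x_1',x_2)-G^\top(x_1,x_2')\ \le\ G(x_1,x_2)\ \le\ G(x_1,x_2')+G(x_1',x_2)-G(x_1',x_2').$$
Both inequalities are equalities for $f$. This follows from Proposition 5.3(3) and the fact that $f$ ignores $x_1$ when both switches are real. So both inequalities hold for $e$ and $e^\top$ as well.

The outer terms involve only the three independent pairs. Summing over $c$ in (10) and applying Lemma 7.1 gives
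$$\tfrac18\le d\,\mathrm{poly}(r)\ \mathbb E_\mu|g-f|\le\mathrm{poly}(d,r)\,\delta.$$

After division by $(n+1)W$, every NO instance is therefore $1/\mathrm{poly}(d,r)$-far from $\mathcal K_n$. This is at least $\varepsilon$ if $c_0$ is small enough. By Lemma 5.4, a tester needs $\Omega((k/4)^{b/2})=k^{\Omega(\varepsilon^{-c_0})}$ queries. ∎
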